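# How much can within-model moves improve the mixing efficiency of trans-model Markov chain Monte Carlo?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trans-model Markov chain Monte Carlo (MCMC) alternates between jumps across models and updates of the parameters within a model. An exact draw from the within-model posterior is usually regarded as the ideal update, and the posterior as the ideal proposal for a jump. We show that both can be beaten. For any reversible cross-model move, we find the exact limits of the efficiency for estimating model probabilities over all within-model moves. No within-model move lowers the efficiency. With auxiliary variables allowed, the supremum over sweeps of $d$ Gibbs updates has an explicit formula and can be $d$ times the efficiency of exact draws. With two models, even the ordinary Gibbs sampler makes the posterior a suboptimal proposal for the more probable model, unless its parameters are independent. In phylogenetics, we bound the number of effective samples per accepted tree change, however the branch lengths are updated. Several published efficiency estimates exceed these bounds.

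## 1 Introduction

In Bayesian model selection, and in Bayesian phylogenetics in particular, the posterior probability of a model is often estimated by the fraction of time that a Markov chain spends in it (Green, 1995; Yang, 2014). A typical iteration attempts a change of model and then updates the parameters. The second step never changes the model index, but it determines the state from which the next jump is attempted.

Jiao et al. (2026) compared two such algorithms: A0, which has no within-model move, and A1, which redraws the parameters from their posterior. They found the optimal reversible chains for two models, one of them without parameters. They asked whether within-model moves always help, and left it to be shown that no algorithm is more efficient than one that proposes parameters from the posterior.

Existing theory covers a single reversible within-model move. The ordering of Maire et al. (2014; see also Andrieu, 2016) implies that such a move is no worse than A0, and no better than A1 if it is a positive operator. That ordering concerns cycles of two kernels, as does its extension to a class of nonreversible kernels by Andrieu and Livingstone (2021). It does not cover a general sweep through the parameters. Exact sampling is also the benchmark for pseudo-marginal and informed reversible-jump algorithms (Andrieu and Vihola, 2015; Gagnon, 2021). Lower bounds on the variance are known for Gibbs samplers (Greenwood et al., 1998) and for continuous-time chains (Macieszczak, 2024). The latter depend on the rates of all transitions, including those within models.

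This leaves a more basic question: what is the best within-model move? Can a sweep do better than an exact draw, and by how much? How many effective samples can one model jump be worth?

We first examine two models, and then determine the limits of efficiency for any finite number of models and any reversible cross-model move. We apply the results to nearest-neighbor interchange (NNI) and subtree pruning and regrafting (SPR). Proofs are in the Supplemental Information (SI).

## 2 Overview of cross-model and within-model moves

### 2.1 The algorithm and its efficiency

The state is $\omega=(k,\theta_k)$, where $k$ indexes one of $K$ models and $\theta_k$ is a vector of parameters. The target is $\pi$, with model probabilities $\pi_k>0$. Markov kernels act on $L^2(\pi)$, with $\langle u,v\rangle=\mathbb E_\pi(uv)$.

The *cross-model move* $P$ is a $\pi$-reversible kernel. Let $\bar P_l$ be the $K\times K$ matrix of probabilities of being in model $k'$ after $l$ steps of $P$, starting from the posterior within model $k$. We assume that $\bar P_1$ is irreducible. The stationary probability that $P$ changes the model is $P_{\rm jump}$.

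A *within-model move* $W$ is any kernel, reversible or not, that preserves the target and leaves $k$ unchanged. It may use an auxiliary variable that is independent of $\omega$ under the extended target and is left unchanged by $P$. One iteration consists of $P$ followed by $W$. Algorithm A0 has $W=I$. Algorithm A1 has $W=R$, where $Ru=\mathbb E_\pi(u\mid k)$.

Let $f\ne0$ be a function of $k$ with mean zero, such as a centered model indicator, and let $\nu_f=\|f\|^2$. Let $\tilde I$ be its average over $N$ iterations started from the target. The *efficiency* is
$$E(W)=\lim_{N\to\infty}\frac{\nu_f}{N\,\mathbb V(\tilde I)}. \tag{1}$$
If the limit does not exist, our statements hold for both the lower and the upper limit. We exclude the periodic case $Pf=-f$, in which the efficiency is always infinite.

### 2.2 Sweeps

**Definition 1.** A reversible move $M$ has *floor* $b\in[0,1]$ if $\langle u,Mu\rangle\ge-b\|u\|^2$ for all $u$. A *sweep* is a finite sequence of reversible within-model moves with floors $b_j<1$. Its *strength* is
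$$d=\sum_j\frac{1+b_j}{1-b_j}.$$

A *Gibbs update* redraws the state from its conditional distribution given a statistic that includes $k$. It is an orthogonal projection and has floor 0. Thus a sweep of $d$ Gibbs updates has strength $d$, while A0 and A1 have strengths 0 and 1.

## 3 The case of two models

### 3.1 Background

Let $H_0$ have no parameters and probability $\pi_0<\frac12$. Let $H_1$ have parameters $\theta$ with posterior density $\pi_1(\theta)$. A jump is attempted in every iteration, with $\theta$ proposed from a density $g$. Suppose that
$$\alpha(\theta)=\frac{\pi_0\,g(\theta)}{\pi_1\,\pi_1(\theta)}\le1\quad\text{for all }\theta. \tag{2}$$
Then the chain leaves $H_0$ at once, leaves $H_1$ with probability $\alpha(\theta)$, and attains the maximum $P_{\rm jump}=2\pi_0$. Under A1 all these proposals have efficiency $E^*=1/(1-2\pi_0)$, which is the optimum among reversible chains (Frigessi et al., 1992; Jiao et al., 2026). The posterior proposal has efficiency $E^*$ for every $W$, because its $\alpha$ is constant.

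### 3.2 Uniform distribution example

Take $\pi_0=0.3$ and $\theta\sim\mathbb U(0,1)$, so that $E^*=2.5$. Propose $\theta$ from $\mathbb U(0,\frac37)$, and let $W$ add $\frac37$ to $\theta$ modulo 1. Each stay in $H_1$ then lasts two or three iterations, and $E=35$ (SI text 1). The chain jumps as often as A1, but at more regular intervals.

### 3.3 The ordinary Gibbs sampler

The effect does not require a specially designed within-model move.

**Theorem 1.** *Let $\pi_0<\frac12$, and let $\theta=(\theta_1,\dots,\theta_n)$ range over a product of intervals on which $\pi_1(\theta)>0$. Let $W$ draw $\theta_1,\dots,\theta_n$ in turn from their full conditionals. There is a proposal $g$ with $P_{\rm jump}=2\pi_0$ and $E>E^*$ if and only if $\theta_1,\dots,\theta_n$ are not mutually independent under the posterior.*

The proof is in SI text 1.

For example, let $\pi_1(\theta)$ equal $\frac32$ on the two diagonal quadrants of the unit square and $\frac12$ on the other two. Take $\pi_0=\frac19$, and let $g$ be uniform on $\{\theta_1<\frac12<\theta_2\}$. This proposal misses seven eighths of the posterior mass, yet $E=\frac{27}{17}$ exceeds $E^*=\frac97$.

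## 4 Optimal within-model moves for any number of models

### 4.1 The limits of efficiency

For a reversible move $M$, let $\mu_u$ be the spectral measure of $u$, so that $\langle u,M^lu\rangle=\int\lambda^l\,\mathrm d\mu_u$. Put
$$Y_M(u)=\int\frac{1-\lambda}{1+\lambda}\,\mathrm d\mu_u(\lambda)\in[0,\infty].$$
For $0\le d\le\infty$, define
$$E_d=\nu_f\,\inf\bigl\{Y_P(u)+d\,\|u-Ru\|^2:\ \langle f,u\rangle=1\bigr\}. \tag{3}$$
When $d=\infty$, the infimum is over functions of $k$ and the second term is zero.

**Theorem 2.**

*(a) Algorithm A0 has efficiency $E_0$, and every within-model move satisfies $E_0\le E(W)\le E_\infty$.*

*(b) Every sweep of strength $d$ satisfies $E(W)\le E_d$.*

*(c) Algorithm A1 has efficiency $E_1$. For each integer $d\ge2$ there is a sequence of sweeps of $d$ Gibbs updates, depending only on $\pi$ and $d$, whose efficiencies converge to $E_d$ for every $P$ and every $f$.*

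The proof is in SI texts 2 and 4. Thus A0 and A1 are the first two members of a sequence of optimal algorithms.

Part (a) shows that within-model moves never hurt. The reversibility of $P$ is needed here. If the jump and the rotation of Section 3.2 are treated as one cross-model move, adding an exact draw lowers the efficiency from 35 to 2.5.

The sweeps in (c) use an auxiliary vector that slowly accumulates the fluctuations of the parameters and tilts later draws against them.

### 4.2 Calculation of the optimal efficiency

The optimum can be calculated from the behavior of the model index under A0.

**Theorem 3.** *For $0<d<\infty$, the matrix*
$$L_d=\frac1{d+1}\sum_{l\ge0}\Bigl(\frac{1-d}{1+d}\Bigr)^l(\bar P_l-\bar P_{l+1})$$
*is invertible on the mean-zero functions of $k$, and*
$$\frac1{E_d}=\frac1d\left(\frac{\langle f,L_d^{-1}f\rangle}{\nu_f}-1\right). \tag{4}$$
*On $[0,\infty)$, the function $d\mapsto E_d$ is concave and is either constant or strictly increasing. It tends to $E_\infty$ as $d\to\infty$.*

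The proof is in SI text 3. In particular, $E_\infty$ is the supremum over all within-model moves. Moreover, $E_2>E_1$ if and only if $E_1>E_0$. Hence **an exact draw is the best within-model move only when it is no better than having no within-model move.** Concavity gives
$$E_d\le E_0+d\,(E_1-E_0)\le d\,E_1,\qquad d\ge1. \tag{5}$$

### 4.3 Proposing parameters from the posterior

For the two-model proposals of eq. 2, eq. 4 becomes
$$\frac1{E_d}=\frac{\pi_1}{\kappa_d}-\pi_1-\frac{\pi_0}d,\qquad \kappa_d=\int\frac{g(\theta)\,\mathrm d\theta}{2-(1-1/d)\,\alpha(\theta)}. \tag{6}$$
For $d>1$, the posterior is the unique proposal in this class with the *smallest* $E_d$ (SI text 3). Table 1 gives examples.

**Table 1.** Optimal efficiency in the uniform example with $\pi_0=0.3$. All four proposals have $P_{\rm jump}=0.6$.

| Proposal | $E_0$ | $E_1$ | $E_2$ | $E_\infty$ |
|---|---|---|---|---|
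| Posterior | 2.5 | 2.5 | 2.5 | 2.5 |
| beta(2, 2) | 0 | 2.5 | 2.72 | 3.01 |
| beta(4, 4) | 0 | 2.5 | 3.34 | 5.43 |
| $\mathbb U(0,\frac37)$ | 0 | 2.5 | 5 | $\infty$ |

**Corollary.** *Let $P$ be a Metropolis–Hastings move whose model-proposal probabilities $q_{kk'}$ do not depend on the parameters. Let $E_{\rm post}$ be the efficiency with the same $q_{kk'}$ and with parameters proposed from the posterior. Every sweep of strength $d\ge1$ satisfies $E(W)\le d\,E_{\rm post}$. For each integer $d$, the factor $d$ is best possible.*

*Proof.* By reversibility, the stationary flow from $k$ to $k'\ne k$ is at most $\min\{\pi_kq_{kk'},\pi_{k'}q_{k'k}\}$. Posterior proposals attain this value. The model index is a reversible Markov chain both under A1 and under posterior proposals. Since larger off-diagonal transition probabilities cannot increase the asymptotic variance (Peskun, 1973), we have $E_1\le E_{\rm post}$. Now apply Theorem 2(b) and eq. 5.

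For the last proposal in Table 1, $\alpha=1$ on the support of $g$, so eq. 6 gives $E_d=dE^*$. Theorem 2(c) then gives sharpness. ∎

The statement left open by Jiao et al. therefore holds for one Gibbs update per iteration and fails for two.

## 5 Effective samples per model jump

Let $A$ be a set of models, such as one tree or all trees containing a split. Take $f=\mathbf 1_A-\pi_A$, so that $\nu_f=\pi_A(1-\pi_A)$. Let $J\le P_{\rm jump}$ be the stationary probability that $P$ enters or leaves $A$.

**Theorem 4.**

*(a) If $P$ has floor $b$, then for $1\le d<\infty$,*
$$E_d\le\frac{dJ}{2\nu_f[2+(d-1)(1-b)]-J},\qquad E_\infty\le\frac{J}{2(1-b)\,\nu_f}. \tag{7}$$
*For every feasible triple $(\pi_A,J,b)$, some target and cross-model move give equality for all these $d$ and for $d=\infty$.*

*(b) Apply any fixed finite sequence of $\pi$-invariant moves to a state drawn from $\pi$. Suppose that every move able to enter or leave $A$ is reversible with floor $b<1$. Then any average $\tilde I$ of $f$ along the run, with fixed weights, has effective sample size*
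$$\frac{\nu_f}{\mathbb V(\tilde I)}\le1+\frac{\mathbb E(\text{number of entries to and exits from }A)}{2(1-b)\,\pi_A(1-\pi_A)}. \tag{8}$$

The proof is in SI text 5. Part (b) holds for runs of any length, and allows thinning and several kinds of cross-model move.

## 6 NNI and SPR proposals in phylogenetics

We use the moves of Jiao et al. (2026) on unrooted binary trees with $n$ tips.

- *NNI* selects an internal branch, uniformly or with weight a function of its length. It proposes either alternative topology with probability $\frac12$ and transfers the branch lengths unchanged.
- *SPR* selects a branch uniformly and, if it is internal, one of its two sides at random. It regrafts the pruned tip or subtree at a uniform point on a uniformly chosen other branch of the backbone. If there is no other branch, the state is unchanged.
- A *multiplier* is a Metropolis update that applies independent uniform sliding windows to the logarithms of one or more branch lengths.

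**Theorem 5.** *For every posterior density, a multiplier has floor $0.22$ and NNI has floor $\frac12$. For $n\ge6$, SPR has floor*
$$b_n=\frac1{2n-3}\left[\frac n{2n-6}+\frac{(n-3)(n-4)}{4(n-5)}\right].$$
*There is a target on four-tip trees for which NNI gives equality in eq. 7 with $b=\frac12$.*

The proof is in SI text 6. For a tree or split with probability $\frac12$, NNI therefore yields at most four effective samples per accepted change in the long run, whatever is done to the branch lengths. Since $b_n\to\frac18$, the corresponding bound for SPR tends to $\frac{16}7$.

Table 2 applies the bounds to the mitochondrial dataset in Table 3 of Jiao et al. There $n=29$, so $b_n<0.134$, and the best tree has probability about 0.575. For algorithms with one multiplier per iteration we use eq. 7 with $d=1.57$ and $b=1$, which assumes only that the tree move is reversible. For the sweeps we use the bound on $E_\infty$ with $b=0.134$.

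**Table 2.** Reported efficiencies and the upper bounds implied by the reported jump probabilities.

| Algorithm | Reported $P_{\rm jump}$ | Reported $E$ | Upper bound |
|---|---|---|---|
| SPR with a single or joint multiplier (two variants) | $6.3\times10^{-5}$ | $2.7\times10^{-4}$ | $1.0\times10^{-4}$ |
| SPR with a sweep (four variants) | $6.4\times10^{-5}$ | $2.7\times10^{-4}$ | $1.5\times10^{-4}$ |
| SPR with branch weights | $9.8\times10^{-5}$ | $2.8\times10^{-4}$ | $1.6\times10^{-4}$ |

These seven estimates are incompatible with the reported jump probabilities. An autocorrelation sum cut off at lag 2000, for instance, cannot return an efficiency below about $2.5\times10^{-4}$. Such a cutoff would explain why the values nearly coincide, although we have not examined the program.

The correction strengthens the authors' conclusion. If their NNI estimate of 0.0053 is accurate, NNI is at least 50 times as efficient as baseline SPR, compared with the reported factor of 20.

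## 7 Discussion

### 7.1 Measures of mixing efficiency

The precision of model probabilities is sometimes assessed by fitting a Markov chain to the model index (Heck et al., 2019; van den Bergh et al., 2026). This procedure estimates $E_1$. Theorem 2 shows that the true efficiency can lie on either side of $E_1$ and gives the limits of the error. Effective sample sizes for trees are also hard to estimate from autocorrelations (Klawitter et al., 2026). Eq. 8 offers a check that needs only a count of changes and an estimate of $\pi_A$.

### 7.2 Scope of the results

We have measured efficiency per iteration. By eq. 5, the optimum has diminishing returns in $d$, so long sweeps can pay for themselves only when their updates are cheap relative to the jump or to an exact draw.

The sweeps in Theorem 2(c) establish the limit but are not practical algorithms. They require exact conditional draws, and their auxiliary variable relaxes slowly. If auxiliary variables are forbidden, our upper bounds and Theorem 1 still hold, but we have not determined the supremum for a prescribed target.

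# Supplemental Information

## SI text 1. Proof of Theorem 1

In this text, inner products are taken under the density $\pi_1(\theta)$. Put $p=\pi_0/\pi_1$ and $q=1-p$.

### A renewal formula

Assume eq. 2. Let $\theta^{(0)},\theta^{(1)},\dots$ be the stationary chain generated by $W$ within $H_1$. Define
$$S_l=\mathbb E\prod_{i=1}^l[1-\alpha(\theta^{(i)})],\qquad S=\sum_{l\ge0}S_l,$$
with $S_0=1$, and suppose that $S<\infty$.

Let $T$ be the length of a stay in $H_1$. The entrance density is $g(\theta)=\pi_1(\theta)\alpha(\theta)/p$, so
$$\mathbb P(T>l)=\frac1p\,\mathbb E\Bigl\{\alpha(\theta^{(0)})\prod_{i=1}^l[1-\alpha(\theta^{(i)})]\Bigr\}=\frac{S_l-S_{l+1}}p.$$
Hence $\mathbb ET=1/p$ and $\mathbb E[T(T+1)/2]=S/p$.

Visits to $H_0$ form a renewal process with gaps $1+T$ of mean $1/\pi_0$. The asymptotic variance of a renewal count per unit time is the variance of a gap divided by the cube of its mean (Feller, 1949). Here it equals $\pi_0^3\,\mathbb V(T)$. Dividing by $\nu_f=\pi_0\pi_1$ gives
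$$1/E=2\pi_0S-1. \tag{S1}$$

In Section 3.2, $S=1+\frac47+\frac17$, so $E=35$. In the example of Section 3.3, record whether $\theta_2$ lies in the upper or lower half of its range. A sweep followed by a rejected jump has the substochastic matrix $Q=\frac1{16}\left[\begin{smallmatrix}9&6\\3&10\end{smallmatrix}\right]$. Thus $S=(\frac12,\frac12)(I-Q)^{-1}\mathbf 1=\frac{22}3$ and $E=\frac{27}{17}$.

### Perturbing the posterior proposal

Take $g(\theta)=\pi_1(\theta)[1+\epsilon u(\theta)]$, where $u$ is bounded with mean zero. For small $\epsilon$, $\alpha=p(1+\epsilon u)$ lies in $[p/2,1]$. Let $U$ denote multiplication by $u$, and put $\Gamma=(I-qW)^{-1}W$. Since $\Gamma^*1=1/p$,
$$S=\langle1,(I-qW+\epsilon pWU)^{-1}1\rangle=\frac1p\langle1,(I+\epsilon p\Gamma U)^{-1}1\rangle=\frac1p+\epsilon^2\langle u,\Gamma u\rangle+O(\epsilon^3).$$
By eq. S1,
$$1/E=1/E^*+2\pi_0\epsilon^2\langle u,\Gamma u\rangle+O(\epsilon^3). \tag{S2}$$

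### Existence of an improving direction

Autocovariances under a systematic scan are known to be negative in some cases (see Liu et al., 1995, for their covariance structure). We need to show that dependence always makes $\langle u,\Gamma u\rangle$ negative for some $u$.

Suppose that $\langle u,\Gamma u\rangle\ge0$ for all bounded mean-zero $u$. The inequality extends to all of $L^2$, by density and because $\Gamma1=\Gamma^*1=1/p$.

If $Wu=0$, then $\Gamma u=0$, so $u$ minimizes this nonnegative quadratic form. It follows that $(\Gamma+\Gamma^*)u=0$, and hence $W^*u=0$. Now $W=G_1\cdots G_n$, where $G_i$ is conditional expectation given all coordinates except $\theta_i$. Since $W(I-G_n)=0$, we obtain $W^*(I-G_n)=0$, that is, $W=G_nW$.

The transition density
$$\prod_{i=1}^n\pi_1(\theta_i'\mid\theta_1',\dots,\theta_{i-1}',\theta_{i+1},\dots,\theta_n)$$
is therefore almost everywhere free of $\theta_n$. Its factors are its successive conditional densities, so they are also free of $\theta_n$. Thus, for each $i<n$, $\theta_i$ and $\theta_n$ are conditionally independent given the remaining coordinates. The full conditional of $\theta_n$ is then free of each $\theta_i$ separately. Because the density is positive on a product set, it is free of all of them, and $\theta_n$ is independent of $(\theta_1,\dots,\theta_{n-1})$.

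On functions of the first $n-1$ coordinates, $W$ now acts as the Gibbs sweep for their marginal distribution. By induction, all coordinates are independent.

Consequently, dependence gives a bounded mean-zero $u$ with $\langle u,\Gamma u\rangle<0$, and eq. S2 gives $E>E^*$ for small $\epsilon$. Conversely, independence gives $W=R$. The model index is then a two-state Markov chain, with $E=P_{\rm jump}/(4\pi_0\pi_1-P_{\rm jump})\le E^*$. ∎

## SI text 2. Proof of Theorem 2(a) and (b)

### Forward and backward increments

We use a discrete form of the forward–backward martingale decomposition of Lyons and Zheng (1988). Let $(X,X')$ be a stationary step of a reversible move $M$. Call functions $D,\hat D$ of $(X,X')$ a *pair of size* $\sigma^2$ if
$$\mathbb E(D\mid X)=0,\qquad\mathbb E(\hat D\mid X')=0,\qquad\mathbb ED^2=\mathbb E\hat D^2=\sigma^2.$$
By the Markov property, the variables $D$ attached to different steps of a run are orthogonal. So are the variables $\hat D$.

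For $a\in L^2(\pi)$, the variables $D=a(X')-Ma(X)$ and $\hat D=a(X)-Ma(X')$ form the *pair generated by $a$*. It has size $\langle a,(I-M^2)a\rangle$ and satisfies
$$\begin{aligned}D-\hat D&=(I+M)a(X')-(I+M)a(X),\\ D+\hat D&=(I-M)a(X')+(I-M)a(X).\end{aligned}\tag{S3}$$
Write $V_M(u)=\int\frac{1+\lambda}{1-\lambda}\,\mathrm d\mu_u(\lambda)$.

**Lemma 1.** *If $Y_M(u)<\infty$, then $u(X')-u(X)=D-\hat D$ for a pair of size $Y_M(u)$. If $V_M(u)<\infty$, then $u(X')+u(X)=D+\hat D$ for a pair of size $V_M(u)$.*

*Proof.* For the first claim, take $a_n=\chi_n(M)u$ with $\chi_n(\lambda)=(1+\lambda)^{-1}\mathbf 1\{1+\lambda\ge1/n\}$. Finiteness of $Y_M(u)$ implies that $(I+M)a_n\to u$ and that the pairs generated by $a_n$ are Cauchy in $L^2$, with sizes tending to $Y_M(u)$. Pass to the limit in eq. S3. For the second claim, replace $1+\lambda$ by $1-\lambda$. ∎

The next lemma is an inequality of Cramér–Rao type, in the spirit of Greenwood et al. (1998).

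**Lemma 2.** *Let $X_0\sim\pi$, and generate $X_1,\dots,X_m$ by $\pi$-invariant moves $M_1,\dots,M_m$. Suppose that each $M_j$ either leaves the value of $u$ unchanged, in which case put $y_j=0$, or is reversible with $y_j=Y_{M_j}(u)<\infty$. If $\sum_iw_i=1$, then*
$$\mathbb V\Bigl(\sum_iw_if(X_i)\Bigr)\ge\frac{\langle f,u\rangle^2}{\|u\|^2+\sum_jy_j}.$$

*Proof.* Write $u(X_j)-u(X_{j-1})=D_j-\hat D_j$ with a pair of size $y_j$. For every $i$,
$$Z:=u(X_0)+\sum_jD_j=u(X_i)+\sum_{j\le i}\hat D_j+\sum_{j>i}D_j.$$
The first expression gives $\mathbb EZ^2=\|u\|^2+\sum_jy_j$. The second gives $\mathbb E(Z\mid X_i)=u(X_i)$. Hence $\mathbb E[Z\sum_iw_if(X_i)]=\langle f,u\rangle$, and the Cauchy–Schwarz inequality completes the proof. ∎

### Upper bounds on efficiency

A reversible within-model move $M$ with floor $b$ fixes $Ru$, so
$$Y_M(u)=Y_M(u-Ru)\le\frac{1+b}{1-b}\,\|u-Ru\|^2.$$
One iteration with a sweep of strength $d$ therefore contributes at most $Y_P(u)+d\|u-Ru\|^2$ to the sum in Lemma 2. Letting $N\to\infty$ and optimizing over $u$ proves (b).

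An arbitrary $W$ leaves functions of $k$ unchanged, so the same argument gives $E(W)\le E_\infty$. Auxiliary variables do not affect either argument, since $u$ depends only on $\omega$.

### Lower bound on efficiency

Take $u=\chi(P)f$ with $\chi(\lambda)=\min\{n,(1+\lambda)/(1-\lambda)\}$. Then $Y_P(u)\le\langle f,u\rangle$, and $\langle f,u\rangle\uparrow V_P(f)$ as $n\to\infty$. Rescaling $u$ in eq. 3 gives $E_0\le\nu_f/V_P(f)$.

If $V_P(f)=\infty$, then $E_0=0$ and there is nothing to prove. Otherwise apply the second part of Lemma 1 at each cross-model step. Since $W$ does not change $f$, the states at successive iterations satisfy
$$f(\omega^{(t-1)})+f(\omega^{(t)})=D_t+\hat D_t.$$
Summing and using orthogonality, the $L^2$ norm of $\sum_{t\le N}f(\omega^{(t)})$ is at most $\sqrt{NV_P(f)}+\|f\|$. Thus $E(W)\ge\nu_f/V_P(f)\ge E_0$. Together with (b) for $d=0$, this also gives $E(I)=E_0$. ∎

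## SI text 3. Proof of Theorem 3 and eq. 6

### The minimizer

For $0<d<\infty$, the operator $B=(I-P)+d(I+P)$ has spectrum between $2\min\{1,d\}$ and $2\max\{1,d\}$. Expanding $B^{-1}$ as a geometric series shows that $L_d=R(I-P)B^{-1}$ on functions of $k$. For any nonzero mean-zero function $v$ of $k$, irreducibility gives
$$\langle v,L_dv\rangle\ge\frac{\langle v,(I-P)v\rangle}{2\max\{1,d\}}>0.$$
We may therefore define
$$v=L_d^{-1}f,\qquad a=B^{-1}v,\qquad u=(I+P)a,\qquad h=-d(u-Ru).$$
Then $(I-P)a+du=v$, and applying $R$ gives $f+dRu=v$. Subtracting,
$$(I-P)a=f+h,\qquad Rh=0. \tag{S4}$$
Put $\nu_d=\langle f,u\rangle=(\langle f,v\rangle-\nu_f)/d$. The inner product of eq. S4 with $u$ gives
$$\nu_d=\langle a,(I-P^2)a\rangle+\|h\|^2/d. \tag{S5}$$

Let $\mathcal E$ be the bilinear form associated with the quadratic form in eq. 3. For any $u'$ with $Y_P(u')<\infty$,
$$\mathcal E(u,u')=\langle(I-P)a-h,u'\rangle=\langle f,u'\rangle.$$
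Hence $\langle f,u'\rangle^2\le\nu_d\,\mathcal E(u',u')$, with equality at $u'=u$. Taking $u'=(I+P)f$ shows that $\nu_d>0$. Thus $u/\nu_d$ is a minimizer in eq. 3 and $E_d=\nu_f/\nu_d$, which is eq. 4.

### Dependence on $d$

By eq. 3, $E_d$ is an infimum of nondecreasing affine functions of $d$, so it is concave and nondecreasing.

Suppose that $E_{d'}=E_d$ for some $0\le d'<d<\infty$. The minimizer at $d$ must then satisfy $u=Ru$, so $h=0$ and $(I-P)a=f$. The preceding argument shows that the same function is a minimizer for every finite strength. Hence $E_d$ is constant.

For the limit, write
$$\gamma_d:=(\nu_d+\nu_f/d)^{-1}=\min\{\langle v,dL_dv\rangle:\langle f,v\rangle=1\},$$
where $v$ ranges over the mean-zero functions of $k$. As $d\to\infty$,
$$\langle v,dL_dv\rangle=\int\frac{1-\lambda}{1+\lambda+(1-\lambda)/d}\,\mathrm d\mu_v\ \uparrow\ Y_P(v).$$
So $\gamma_d$ increases to a limit $\gamma$, and $E_d\to\nu_f\gamma\le E_\infty$. If $\gamma<\infty$, the sets $\{v:\langle f,v\rangle=1,\ \langle v,dL_dv\rangle\le\gamma\}$ are nonempty, compact and nested. A common point has $Y_P(v)\le\gamma$, which gives $E_\infty\le\nu_f\gamma$. ∎

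### Two models

Here $L_d$ is multiplication by a scalar $\ell$. Solve $Ba=\mathbf 1_{H_0}$, and let $a_0$ be the value of $a$ at $H_0$. The equation on $H_1$ gives
$$a_0-a(\theta)=\frac{2a_0}{2-(1-1/d)\alpha(\theta)}.$$
Thus $(I-P)a=2\kappa_da_0$ at $H_0$, where the equation reads $2a_0[d-(d-1)\kappa_d]=1$. Therefore
$$\ell=\frac{2\pi_0\kappa_da_0}{\pi_0\pi_1}=\frac{\kappa_d}{\pi_1[d-(d-1)\kappa_d]},$$
and eq. 4 gives eq. 6. The case $d=\infty$ follows by taking the limit.

Let $\mathbb E_1$ denote expectation under $\pi_1(\theta)$. Then $\mathbb E_1\alpha=p$ and $p\kappa_d=\mathbb E_1\{\alpha/[2-(1-1/d)\alpha]\}$. For $d>1$ the integrand is strictly convex in $\alpha$. By Jensen's inequality, $\kappa_d$ and $E_d$ are smallest exactly when $\alpha$ is constant.

For the zeros in Table 1, rewrite eq. 6 as
$$\frac1{E_d}=\frac{\pi_0m_d}{1-d\,m_d}-\pi_1,\qquad m_d=\mathbb E_1\frac{2-\alpha}{\alpha+d(2-\alpha)}.$$
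Letting $d\to0$ shows that $E_0=0$ whenever $\mathbb E_1(1/\alpha)=\infty$.

## SI text 4. Proof of Theorem 2(c)

Under A1 the model index is a Markov chain with matrix $\bar P_1$. Its asymptotic variance is $2\langle f,(I-\bar P_1)^{-1}f\rangle-\nu_f$. Since $L_1=(I-\bar P_1)/2$, its efficiency is $E_1$. From now on, let $d\ge2$ be an integer.

### Construction

The auxiliary variable plays a role like that of the demon of Creutz (1983) or the thermostat of Hoover (1985).

Choose an orthonormal basis of $\ker R$ consisting of bounded functions. Let $\phi$ be the vector of its first $m$ elements, or of all of them if there are fewer. Let $s$ be an independent standard normal vector of the same dimension. For $0<\epsilon<1$ and $j=1,\dots,d$, put
$$c_j=j-\frac{d+1}2,\qquad z_j=s-\epsilon c_j\phi(\omega),\qquad\delta=\epsilon^3.$$
Let $G_j$ be the Gibbs update of $(\omega,s)$ given $(k,z_j)$. Extend $R$ so that it redraws both $\theta_k$ and $s$. The sweep consists of
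$$W_j=(1-\delta)G_j+\delta R,\qquad j=1,\dots,d.$$

These mixtures can be realized as pure Gibbs updates. Add independent Bernoulli($\delta$) variables $\xi_1,\dots,\xi_d$ to the auxiliary variable, and let update $j$ condition on $(k,\xi_j,(1-\xi_j)z_j)$. Since $d\ge2$, each $\xi_j$ is redrawn between consecutive uses, so $(\omega,s)$ evolves by the kernels $W_j$.

Below, $C$ denotes constants that depend only on $\pi$, $d$ and $\phi$.

### Decomposition of the sample sum

Within one iteration, let $X$ be the initial state, $X_0$ the state after $P$, and $X_j$ the state after $W_j$. For a function $F$ of these states, with value $F^{(t)}$ in iteration $t$, define the seminorm
$$[\![F]\!]=\limsup_{N\to\infty}N^{-1/2}\Bigl\|\sum_{t=1}^NF^{(t)}\Bigr\|_{L^2}.$$
A term $e(X_d)-e(X)$ telescopes and has seminorm zero.

Write $\Delta_je=e(X_j)-e(X_{j-1})$ and $\Lambda_je=e(X_j)+e(X_{j-1})$. The spectrum of $W_j$ lies in $[0,1]$, and on $\ker R$ it lies in $[0,1-\delta]$. Lemma 1 therefore gives
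$$[\![\Delta_je]\!]\le2\langle e,(I-W_j)e\rangle^{1/2}\le2\|e\|, \tag{S6}$$
$$[\![\Lambda_je]\!]\le2\sqrt{2/\delta}\,\|e\|\quad\text{if }Re=0. \tag{S7}$$

Take $a$ and $h$ from eq. S4. Let $(D_0,\hat D_0)$ be the pair generated by $a$ at the cross-model step, and $(D_j,\hat D_j)$ the pair generated by $h$ at update $j$. By eq. S3,
$$D_0+\hat D_0=(f+h)(X)+(f+h)(X_0),\qquad D_j+\hat D_j=\Lambda_jh-\Lambda_j(W_jh).$$
Our choice of $c_j$ gives the identity
$$h(X_0)+h(X_d)=\frac1d\sum_{j=1}^d\Lambda_jh+\frac2d\sum_{j=1}^dc_j\Delta_jh.$$
Since $f(X_0)=f(X_d)$, it follows that, up to a telescoping term,
$$2f(X_d)=\Bigl(D_0-\frac1d\sum_{j=1}^dD_j\Bigr)+\Bigl(\hat D_0-\frac1d\sum_{j=1}^d\hat D_j\Bigr)-\frac2dF_1-\frac1dF_2, \tag{S8}$$
where $F_1=\sum_jc_j\Delta_jh$ and $F_2=\sum_j\Lambda_j(W_jh)$.

For $j\ge1$ the pairs have size at most $\|h\|^2$. By orthogonality and eq. S5, each bracket in eq. S8 has seminorm at most $\sqrt{\nu_d}$. It remains to show that $F_1$ and $F_2$ are negligible.

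### The term $F_1$

Write $h=\beta^T\phi+h'$ by orthogonal projection, so that $|\beta|\le\|h\|$. By eq. S6, $h'$ contributes at most $d^2\|h'\|$ to $[\![F_1]\!]$. For the other part,
$$\epsilon\sum_jc_j\Delta_j(\beta^T\phi)=\sum_j\Delta_j(\beta^Ts)-\sum_j\Delta_j(\beta^Tz_j).$$
The first sum on the right telescopes, because $P$ leaves $s$ unchanged. For the second, $G_jz_j=z_j$ and $Rz_j=0$, so $(I-W_j)z_j=\delta z_j$. By eq. S6,
$$[\![F_1]\!]\le d^2\|h'\|+C\,\frac{\sqrt\delta}\epsilon\,\|h\|.$$

### The term $F_2$

Given $k$ and $z_j=z$, the density of $\theta_k$ relative to its posterior is proportional to
$$\exp\bigl(-\epsilon c_jz^T\phi-\tfrac12\epsilon^2c_j^2|\phi|^2\bigr).$$
Since $\phi$ is bounded and $R\phi=0$, the normalized density differs from $1-\epsilon c_jz^T\phi$ by at most $C\epsilon^2\exp(C|z|)$, uniformly in $\theta_k$. Integrate against $h$, and use $Rh=0$, $|z_j-s|\le C\epsilon$ and the normal tails of $s$. This gives
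$$W_jh=-\epsilon c_j\psi+e_j,\qquad\psi=s^TR(h\phi),\qquad\|e_j\|\le C\epsilon^2\|h\|.$$
Here $\|\psi\|\le C\|h\|$. Also $Re_j=0$, because $R\psi=0$ and $RW_jh=0$.

Since $\sum_jc_j=0$, the sum $\sum_jc_j\Lambda_j\psi$ is a fixed linear combination of the differences $\Delta_j\psi$. Eqs. S6 and S7 now give
$$[\![F_2]\!]\le C\bigl(\epsilon+\epsilon^2/\sqrt\delta\bigr)\|h\|.$$

### Conclusion

With $\delta=\epsilon^3$, eq. S8 gives
$$[\![f(X_d)]\!]\le\sqrt{\nu_d}+d\,\|h'\|+C\sqrt\epsilon\,\|h\|.$$
Let $m\to\infty$, choosing $\epsilon$ for each $m$ so that $C\sqrt\epsilon\le1/m$. This choice does not involve $P$ or $f$, and $\|h'\|\to0$. The lower limit of the efficiencies is therefore at least $\nu_f/\nu_d=E_d$. Part (b) gives the matching upper bound. ∎

## SI text 5. Proof of Theorem 4

Reversibility gives $\langle f,(I-P)f\rangle=J/2$. For $d\ge1$, the spectrum of $B$ is bounded below by $2+(d-1)(1-b)$. Hence
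$$\langle f,L_df\rangle\le\frac{J/2}{2+(d-1)(1-b)},\qquad\langle f,L_d^{-1}f\rangle\ge\frac{\nu_f^2}{\langle f,L_df\rangle},$$
the second inequality being Cauchy–Schwarz. Substitution in eq. 4 proves the first bound in eq. 7, and $d\to\infty$ gives the second. Equality holds if the spectrum of $P$ lies in $\{1,-b\}$ and $f$ is an eigenvector of $L_d$. The latter condition is automatic for two models.

For sharpness, put $F=J/2$, $\pi_0=\pi_A$ and $\pi_1=1-\pi_A$. Any feasible triple satisfies
$$0<F\le\min\{\pi_0,\pi_1\},\qquad F/\pi_0+F/\pi_1\le1+b\le2.$$
By continuity, there are $\eta_i\in[F,\pi_i]$ with $F/\eta_0+F/\eta_1=1+b$.

Give each model a uniform parameter, and choose in model $i$ an interval of target mass $\eta_i$. Match the two intervals by an affine map. From the interval in model $i$, let $P$ jump to the matched point with probability $F/\eta_i$. In all other cases let it stay put. Each matched pair of points forms a reversible two-state chain with eigenvalues $1$ and $-b$, and the jump probability is $J$. This proves (a).

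For (b), take $u=f$ in Lemma 2. A move $M$ with floor $b$ has $Y_M(f)\le\langle f,(I-M)f\rangle/(1-b)$. The right side is its probability of entering or leaving $A$, divided by $2(1-b)$. Summing over the moves gives eq. 8. ∎

## SI text 6. Proof of Theorem 5

The following lemma adapts the level-set argument of Rudolf and Ullrich (2013), who treated $b=0$.

**Lemma 3.** *Let a proposal $Q$ be reversible with respect to a $\sigma$-finite measure $m$, with $\langle v,Qv\rangle_m\ge-b\|v\|_m^2$ for all $v\in L^2(m)$. For any target density $\pi(x)$ relative to $m$, the resulting Metropolis move $M$ has floor $b$.*

*Proof.* Rejections contribute a nonnegative term to $\langle u,Mu\rangle$. With $u_t=u\,\mathbf 1\{\pi>t\}$, we therefore have
$$\begin{aligned}\langle u,Mu\rangle&\ge\iint u(x)u(x')\min\{\pi(x),\pi(x')\}\,m(\mathrm dx)\,Q(x,\mathrm dx')\\&=\int_0^\infty\langle u_t,Qu_t\rangle_m\,\mathrm dt\ \ge\ -b\int_0^\infty\|u_t\|_m^2\,\mathrm dt=-b\|u\|^2.\qquad∎\end{aligned}$$

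**Multipliers.** On the logarithmic scale the proposal is a convolution. Its Fourier transform is a product of factors $\sin x/x\in[-0.22,1]$, and so is at least $-0.22$. Lemma 3 applies. Choosing the branch uniformly at random preserves the floor. The strength is $1.22/0.78<1.57$.

**Tree moves.** Consider the state together with the selected branch $e$, including its side in the case of SPR. Their joint distribution is $\pi(\mathrm d\omega)\,w(e\mid\omega)$, where $w$ is the selection probability. Let $y$ be the part of this configuration that the move keeps fixed.

- For NNI, $y$ consists of the four subtrees with their branch lengths and the length of $e$. What remains is one of $c_e=3$ topologies.
- For SPR, $y$ consists of the pruned subtree with its stem, and the backbone with the two adjacent branches merged. If the backbone has $l$ tips, what remains is one of its $c_e=2l-3$ branches and a relative position in $(0,1)$.

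Any substitution parameters are included in $y$. In both cases $w$ is a function of $y$. The conditional density given $y$ is thus proportional to the posterior density, multiplied in the SPR case by the length of the attachment branch. This factor is the Jacobian that appears in the SPR Hastings ratio.

Given $y$, the move is therefore a Metropolis move that proposes uniformly among the other $c_e-1$ choices, with a uniform position in the SPR case. The smallest eigenvalue of this proposal is $-1/(c_e-1)$. Applying Lemma 3 conditionally on $y$ and averaging gives the floor
$$\sup_\omega\sum_{e:\,c_e>1}\frac{w(e\mid\omega)}{c_e-1}.$$

For NNI this equals $\frac12$. For SPR, each of the $n$ external branches has $w=1/(2n-3)$ and $c_e-1=2n-6$. Each of the $n-3$ internal branches has two sides, with $w=1/[2(2n-3)]$ for each. If both sides have at least three tips, convexity gives
$$\frac1{2l-4}+\frac1{2(n-l)-4}\le\frac12+\frac1{2n-10}=\frac{n-4}{2(n-5)}.$$
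If one side has two tips, there is only the smaller term $1/(2n-8)$. Summing gives $b_n$.

**Equality for NNI.** Give each of the three four-tip trees probability $\frac13$. Let their densities coincide on a set of branch-length vectors of positive probability and have disjoint supports elsewhere. NNI is always accepted on that set and always rejected off it, so its spectrum is $\{1,-\frac12\}$. Then $L_d$ is proportional to $I-\bar P_1$. All off-diagonal entries of $\bar P_1$ are equal, so $f$ is an eigenvector of $L_d$, and the equality conditions of SI text 5 hold. ∎
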